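# Polynomial-Time Recovery of Sparse Low-Rank Matrices without Common Support using a Sum-of-Squares Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a sum of $R$ rank-one matrices with effectively $s$-sparse factors from noisy linear measurements. The factors need not be orthogonal, and their supports are arbitrary. Global minimizers of non-convex multi-penalty functionals approximate such matrices from about $Rs$ measurements, but no efficient way to compute them is known. We construct a non-adaptive random measurement operator and a polynomial-time decoder that reach any fixed accuracy, up to the noise level, from $O(R^{1+\log R/\log s}\,s\log^2 n)$ measurements when $R\le s$. This is optimal up to logarithms for $R\le e^{\sqrt{\log s}}$, and up to a further factor $R^{o(1)}$ for $R=s^{o(1)}$. The decoder uses a semidefinite penalty that extends the nuclear norm to higher degree, and it needs no initialization.

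## 1 Introduction

Compressed sensing recovers sparse vectors and low-rank matrices efficiently from about as many measurements as they have degrees of freedom. Much less is known when the two structures occur together.

We consider an unknown $X\in\mathbb R^{n_1\times n_2}$, observed through a linear map $\mathcal A$ with noise $\eta$:
$$y=\mathcal A(X)+\eta\in\mathbb R^m,\qquad X=\sum_{r=1}^R\sigma_r\,u^r(v^r)^T. \tag{1}$$
Each $u^r$ is effectively $s_1$-sparse, each $v^r$ is effectively $s_2$-sparse, and the supports may change with $r$. Write $s=\max\{s_1,s_2\}$ and $n=\max\{n_1,n_2,3\}$. The model has about $Rs$ parameters. We ask whether an efficient method can work with that many measurements.

**Related work** [Fornasier et al.(2017), Fornasier et al.(2021)] proposed this model and the alternating algorithm ATLAS, in order to remove the common support required by Sparse Power Factorization [Lee et al.(2018)]. Their journal paper and [Maly(2023)] show that global minimizers of multi-penalty functionals approximate $X$, up to the noise level and a prescribed additive error, from order $Rs$ measurements up to logarithms. Convergence to these minimizers is proved only locally, and initialization is left open.

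The published efficient methods need many more measurements. Up to logarithms, $\ell_1$-minimization needs $Rs_1s_2$ and nuclear norm minimization needs $Rn$. Combining such norms does not in general improve on the best one [Oymak et al.(2015)], and the atomic norm adapted to (1) is intractable [Richard et al.(2014)]. Nested operators give efficient and optimal recovery under a common support [Bahmani and Romberg(2016), Foucart et al.(2020)]. In model (1) they must be applied to the union of the supports, which costs $R^2s$ measurements.

Finding the factors is a dictionary learning problem. Most guarantees for it assume random coefficients, as in [Barak et al.(2015)]. The worst-case algorithm of [Bhaskara and Tai(2019)] sees the whole matrix and squares the sparsity.

**Contribution** For fixed accuracy and $2\le R\le s^{1/(t-1)}$, we recover $X$ in polynomial time from $O(R^{1+1/t}s\log^2n)$ measurements, where $t\geq2$ is any integer. To our knowledge this is the first efficient guarantee for the whole class (1) that is nearly linear in both $R$ and $s$. We assume nothing about the supports, the coherence, the distribution of the entries or the singular values.

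The decoder never looks for the factors. It replaces the left factors by one polynomial of degree $2t$, which makes the problem convex. This relaxation loses little on matrices that are very wide and have not many more than $Rs$ columns. The measurement operator reduces (1) to two problems of that shape.

Several ingredients are known. The relaxation is dual to sum-of-squares certificates for hypercontractive norms of random matrices [Barak et al.(2012)]. The factor $(N/s)^{1/t}$ below appears in the certificates of [d'Orsi et al.(2020)] for single-spike sparse PCA. Sum-of-squares norms were used for tensor completion by [Barak and Moitra(2016)]. Reconstruction from left, right and core sketches is standard in numerical linear algebra [Tropp et al.(2019)], and the unsquared data term comes from [Belloni et al.(2011)].

The result has limits. The operator is designed, and the guarantee holds with high probability for each fixed $X$ rather than uniformly. The output approximates the matrix, not its sparse factors. The error has an additive term, which is unavoidable under effective sparsity. The semidefinite programs are large, and we do not claim that they are practical.

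Section 2 describes the measurements and the decoder. Section 3 states the results, and Section 4 proves them.

## 2 Algorithm

Let $1\le s_i\le n_i$ and $1\le R\le\min\{n_1,n_2\}$ be integers, and put
$$K_{d,s}=\{v\in\mathbb R^d:\ \|v\|_2\le1,\ \|v\|_1\le\sqrt s\}.$$
We call (1) a *sparse decomposition* if $u^r\in K_{n_1,s_1}$ and $v^r\in K_{n_2,s_2}$ for all $r$. The set $K^{R,\Gamma}_{s_1,s_2}$ consists of the matrices having a sparse decomposition with $\|\sigma\|_2\le\Gamma$. It contains the class of the same name in [Fornasier et al.(2021)]. In particular, it contains every rank-$R$ matrix with $(s_1,s_2)$-sparse singular vectors and $\|X\|_F\le\Gamma$. The choice $s_1=n_1$ gives the one-sided model of ATLAS.

We write $\|Z\|_{2,1}$ for the sum of the Euclidean norms of the columns of $Z$, and $\|Z\|$ for the operator norm. The matrix $Z_S$ is $Z$ with the columns outside $S$ set to zero. A *Gaussian map* into $\mathbb R^d$ has independent $\mathcal N(0,1/d)$ entries. The letters $C,C_1,C_2$ denote absolute constants, and $C$ may change from line to line.

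**The penalty** Convexifying the product $\|u\|_2\|v\|_1$ gives only $\|\cdot\|_{2,1}$, which ignores the rank [Bach et al.(2008)]. We relax $\|u\|_2\|v\|_p$ instead, with $p=2t/(2t-1)$.

Let $Z\in\mathbb R^{D\times N}$ have columns $z_j$, let $g\sim\mathcal N(0,I_D)$, and set
$$a=2N+(C_1D)^t\log D,$$
with $C_1$ fixed in Section 4.2. Define
$$\Omega_t(Z)=\inf_{F,\beta}\Big\{a\,\mathbb E F(g)+\sum_{j=1}^N\beta_j\Big\}. \tag{2}$$
The infimum runs over sums of squares $F$ of homogeneous polynomials of degree $t$ on $\mathbb R^D$, and over $\beta\in\mathbb R^N$, such that for every $j$
$$F(x)-\langle z_j,x\rangle+\beta_j\quad\text{is a sum of squares of polynomials of degree at most }t. \tag{3}$$
This is a semidefinite program with $N+1$ blocks of order at most $\binom{D+t}{t}$. For $t=1$ its value is $\sqrt a$ times the nuclear norm.

**The measurements** Choose integers $k\ge R$ and $t\ge1$ with $\max\{R,2\}^{t-1}\le n$. The parameter $k$ controls the accuracy. Put
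$$L=\lceil128\log n\rceil,\qquad D=16R+L,\qquad m_0=\big\lceil C_2\,k\,(k^{1/t}s+Ds^{1-1/t})\log n\big\rceil .$$
For $i=1,2$ draw Gaussian maps $\Phi_i\in\mathbb R^{L\times n_i}$ and $\Psi_i\in\mathbb R^{D\times n_i}$. Also draw Gaussian maps $\mathcal F_i,\mathcal G_i$ into $\mathbb R^{m_0}$, acting on matrices. All these maps are independent. Define
$$\mathcal A(X)=\tfrac1{\sqrt5}\Big(\mathcal F_1(\Phi_1X),\ \mathcal G_1(\Psi_1X),\ \mathcal F_2(\Phi_2X^T),\ \mathcal G_2(\Psi_2X^T),\ \Psi_1X\Psi_2^T\Big). \tag{4}$$
Then $m=4m_0+D^2$ and $\mathbb E\|\mathcal A(X)\|_2^2=\|X\|_F^2$.

**The decoder** Split $\sqrt5\,y=(f_1,h_1,f_2,h_2,\hat M)$ according to (4).

1. *Select columns.* Let $N=\min\{n_2,ks\}$. Compute
$$\hat W\in\arg\min_W\ \|f_1-\mathcal F_1(W)\|_2+8\sqrt{L/m_0}\,\|W\|_{2,1},$$
and let $S$ index the $N$ columns of $\hat W$ with the largest norms.

2. *Recover a wide sketch.* Identify the $D\times n_2$ matrices supported on $S$ with $\mathbb R^{D\times N}$, and compute
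$$\hat H_1\in\arg\min_{Z=Z_S}\ \|h_1-\mathcal G_1(Z)\|_2+\frac{8}{\sqrt{m_0}}\,\Omega_t(Z).$$

3. *Treat the other side.* Repeat Steps 1 and 2 with $f_2,h_2,\mathcal F_2,\mathcal G_2$ and $N=\min\{n_1,ks\}$. This gives $\hat H_2\in\mathbb R^{D\times n_1}$.

4. *Merge.* Compute
$$\hat B\in\arg\min_{\|B\|\le2}\|\hat MB-\hat H_1\|_F,$$
and return $\hat X=\hat H_2^T\hat B$.

The decoder uses neither $\Gamma$ nor the noise level.

## 3 Main Results

The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{Z\in T}\langle G,Z\rangle$, where $G$ has independent standard normal entries. The first lemma shows that the penalty is small on sparse rank-one matrices, while its unit ball has bounded width.

**Lemma 3.1** *Let $D\ge\max\{t,\log N,3\}$ and $p=2t/(2t-1)$. Then $\Omega_t$ is a norm on $\mathbb R^{D\times N}$, and*

*(i) $\Omega_t(uv^T)\le2\sqrt t\,a^{1/(2t)}\|u\|_2\|v\|_p$ for all $u,v$;*

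*(ii) $w(\{Z:\Omega_t(Z)\le1\})\le2$.*

For wide matrices, this gives a uniform guarantee with ordinary Gaussian measurements.

**Proposition 3.2** *Under the assumptions of Lemma 3.1, let $\mathcal G:\mathbb R^{D\times N}\to\mathbb R^{m_0}$ be Gaussian with $m_0\ge2$. With probability at least $1-e^{-m_0/128}$, the following holds for all $h\in\mathbb R^{m_0}$ and all finite sums $Z=\sum_r\sigma_ru^r(v^r)^T$ with $\|u^r\|_2\le1$ and $v^r\in K_{N,s}$. Every minimizer $\hat Z$ of $\|h-\mathcal G(\cdot)\|_2+8m_0^{-1/2}\Omega_t(\cdot)$ satisfies*
$$\|\hat Z-Z\|_F\le4\|h-\mathcal G(Z)\|_2+64\|\sigma\|_1\sqrt{\frac{t\,s\,(a/s)^{1/t}}{m_0}} .$$

When $N\ge(C_1D)^t\log D$, the relaxation thus costs a factor of order $t(N/s)^{1/t}$. The operator (4) makes $D$ of order $R+\log n$ and $N/s\le k$, whatever the size of $X$. This leads to the main result.

**Theorem 3.3** *The operator (4) uses*
$$m\le C\,k\,\big(k^{1/t}s+(R+\log n)\,s^{1-1/t}\big)\log n \tag{5}$$
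*measurements. Fix $X=X_0+E$, where $X_0=\sum_{r=1}^R\sigma_ru^r(v^r)^T$ is a sparse decomposition and $E$ is arbitrary. With probability at least $1-1/n$, simultaneously for all $\eta\in\mathbb R^m$, the decoder applied to $y=\mathcal A(X)+\eta$ returns $\hat X$ with*
$$\|\hat X-X\|_F\le C\Big(\|\eta\|_2+\|E\|_F+\frac{\|\sigma\|_1}{\sqrt k}\Big). \tag{6}$$
*The decoder runs in time polynomial in $n$ and $k$, with an exponent independent of $t$.*

As usual for convex programs, polynomial time means that any numerical tolerance can be met at a cost that is also polynomial in the number of digits.

**Corollary 3.4** *Let $0<\varepsilon\le1$ and $\max\{R,2\}^{t-1}\le s$. Then*
$$m\le C\,(R/\varepsilon^2)^{1+1/t}\,s\log^2n$$
*measurements suffice to recover any fixed $X\in K^{R,\Gamma}_{s_1,s_2}$, with probability at least $1-1/n$ and in time polynomial in $n$ and $1/\varepsilon$, up to the error*
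$$\|\hat X-X\|_F\le C\|\eta\|_2+\varepsilon\Gamma .$$
*For fixed $\varepsilon$ and $2\le R\le s$, the largest admissible $t$ gives*
$$m=O\big(R^{1+\log R/\log s}\,s\log^2n\big).$$

In particular, $R\le s^\kappa$ with $\kappa\le1$ requires $O(R^{1+\kappa}s\log^2n)$ measurements, and $R\le e^{\sqrt{\log s}}$ requires $O(Rs\log^2n)$. The leading term $Rs/\varepsilon^2$ cannot be improved, even with unlimited computation.

**Proposition 3.5** *Let $0<\varepsilon\le1/4$. Suppose that a random linear map into $\mathbb R^m$ and some decoder recover each fixed $X\in K^{R,\Gamma}_{s_1,s_2}$ from noiseless data, within $\varepsilon\Gamma$ and with probability at least $2/3$. Then*
$$m\ge\tfrac14R\,\min\big\{n_i,\lfloor s_i/(16\varepsilon^2)\rfloor\big\},\qquad i=1,2 .$$

## 4 Proofs

### 4.1 Tools

We use the following known facts. In the first three, $\Psi$ is a Gaussian map into $\mathbb R^d$.

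**(G1)** If $d\ge16r$, then $\frac12\|x\|_2\le\|\Psi x\|_2\le2\|x\|_2$ on a fixed subspace of dimension at most $r$, with probability at least $1-2e^{-d/32}$ [Davidson and Szarek(2001)].

**(G2)** For a fixed matrix $E$, Gaussian concentration gives $\|\Psi E\|_F\le2\|E\|_F$ with probability at least $1-e^{-d/2}$.

**(G3)** For a closed subset $T$ of the unit sphere,
$$\sqrt d\,\min_{z\in T}\|\Psi z\|_2\ge d/\sqrt{d+1}-w(T)-x$$
with probability at least $1-e^{-x^2/2}$ [Gordon(1988)]. Hence, if $d\ge2$ and $w(T)\le\sqrt d/8$, then $\min_T\|\Psi z\|_2\ge1/2$ with probability at least $1-e^{-d/128}$.

**(G4)** Independent positive semidefinite $d\times d$ random matrices $T_j$ satisfy [Tropp(2016)]
$$\mathbb E\Big\|\sum_jT_j\Big\|\le2\Big\|\sum_j\mathbb ET_j\Big\|+C\log(2d)\,\mathbb E\max_j\|T_j\| .$$

**Lemma 4.1** *Let $\Omega$ be a norm whose unit ball has width at most $w$. Let $\mathcal G$ be a Gaussian map into $\mathbb R^{m_0}$, $m_0\ge2$, and put $\lambda=4w/\sqrt{m_0}$. With probability at least $1-e^{-m_0/128}$, for all $h$ and $Z$, every minimizer $\hat Z$ of $\|h-\mathcal G(\cdot)\|_2+\lambda\Omega(\cdot)$ satisfies*
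$$\|\hat Z-Z\|_F\le4\|h-\mathcal G(Z)\|_2+4\lambda\Omega(Z).$$

*Proof.* The set $T=\{Y:\|Y\|_F=1,\ \lambda\Omega(Y)\le\frac12\}$ has width at most $w/(2\lambda)=\sqrt{m_0}/8$. On the event in (G3),
$$\tfrac12\|Y\|_F\le\|\mathcal G(Y)\|_2+\lambda\Omega(Y)\qquad\text{for all }Y.$$
Indeed, for $\|Y\|_F=1$ the first term on the right suffices if $Y\in T$, and the second suffices otherwise. Taking $Y=\hat Z-Z$ gives
$$\tfrac12\|\hat Z-Z\|_F\le\big(\|h-\mathcal G(\hat Z)\|_2+\lambda\Omega(\hat Z)\big)+\big(\|h-\mathcal G(Z)\|_2+\lambda\Omega(Z)\big).$$
By minimality, the first bracket is at most the second. ∎

### 4.2 Proof of Lemma 3.1

The feasible triples $(Z,F,\beta)$ form a convex cone. Since $F$ is even, the substitution $x\mapsto-x$ shows that this cone is invariant under $Z\mapsto-Z$. Evaluating (3) at $x=0$ gives $\beta_j\ge0$. Thus $\Omega_t$ is nonnegative, subadditive and absolutely homogeneous. Part (i) will show that it is finite.

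*(i)* We may assume $\|u\|_2=1$ and $v\ne0$. For $\theta>0$ and real $b,\xi$,
$$b\xi\le\theta\xi^{2t}+\theta^{1-p}|b|^p.$$
If $|b|\le\theta|\xi|^{2t-1}$, the first term bounds $|b\xi|$. Otherwise $|\xi|<(|b|/\theta)^{p-1}$, and the second term does.

A nonnegative univariate polynomial of degree $2t$ is a sum of squares of polynomials of degree at most $t$. Substituting $\xi=\langle u,x\rangle$ and $b=v_j$, we see that
$$F(x)=\theta\langle u,x\rangle^{2t},\qquad\beta_j=\theta^{1-p}|v_j|^p$$
satisfy (3) for $Z=uv^T$. By the arithmetic–geometric mean inequality, $\mathbb E\langle u,g\rangle^{2t}=1\cdot3\cdots(2t-1)\le t^t$. Therefore
$$\Omega_t(uv^T)\le at^t\theta+\theta^{1-p}\|v\|_p^p .$$
For $\theta=(at^t)^{-1/p}\|v\|_p$, both terms equal $\sqrt t\,a^{1/(2t)}\|v\|_p$.

*(ii)* Let $\psi=(\psi_1,\dots,\psi_d)$ be a basis of the homogeneous polynomials of degree $t$ that is orthonormal for the standard Gaussian measure. Then $d\le D^t$. For $G\in\mathbb R^{D\times N}$ with columns $g_j$, put
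$$\Xi(G)=\Big\|\sum_j\psi(g_j)\psi(g_j)^T\Big\|.$$
Every $f=\langle c,\psi\rangle$ satisfies $\sum_jf(g_j)^2\le\Xi(G)\|c\|_2^2=\Xi(G)\,\mathbb Ef(g)^2$. The same inequality then holds for every admissible $F$ in place of $f^2$. Evaluating (3) at $x=g_j$ and summing gives
$$\langle G,Z\rangle\le\sum_jF(g_j)+\sum_j\beta_j\le\Xi(G)\,\mathbb EF(g)+\sum_j\beta_j .$$
Consequently
$$\langle G,Z\rangle\le\big(1+\Xi(G)/a\big)\,\Omega_t(Z)\qquad\text{for all }G,Z. \tag{7}$$
Taking $G=Z$ shows that $\Omega_t$ is a norm. It remains to prove $\mathbb E\,\Xi(G)\le a$ for standard Gaussian $G$.

The function $\|\psi(x)\|_2^2$ is the maximum of $f(x)^2$ over homogeneous $f$ of degree $t$ with $\mathbb Ef(g)^2=1$. It is therefore rotation invariant and homogeneous of degree $2t$, so it equals $\gamma\|x\|_2^{2t}$ for some $\gamma$. Taking expectations gives $\gamma\,\mathbb E\|g\|_2^{2t}=d\le D^t$. Jensen's inequality now yields $\gamma\le1$.

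Next, $\mathbb E\|g\|_2^{2D}=D(D+2)\cdots(3D-2)\le(3D)^D$. Since $t\le D$ and $N\le e^D$,
$$\mathbb E\max_j\|\psi(g_j)\|_2^2\le\big(N\,\mathbb E\|g\|_2^{2D}\big)^{t/D}\le(3eD)^t.$$
We also have $\mathbb E\psi(g)\psi(g)^T=I$. Hence (G4) gives
$$\mathbb E\,\Xi(G)\le2N+C\log(2D^t)(3eD)^t\le a,$$
provided $C_1$ is large enough. Together with (7), this proves (ii). ∎

### 4.3 Proof of Proposition 3.2

Since $\frac1p=(1-\frac1t)+\frac1{2t}$, interpolation gives, for $v\in K_{N,s}$,
$$\|v\|_p\le\|v\|_1^{1-1/t}\|v\|_2^{1/t}\le s^{(1-1/t)/2}.$$
Lemma 3.1(i) and subadditivity yield $\Omega_t(Z)\le2\|\sigma\|_1\sqrt{ts(a/s)^{1/t}}$. Now apply Lemma 4.1 with $w=2$. ∎

### 4.4 Proof of Theorem 3.3

*Parameters.* We have $t\le1+\log_2n\le D$ and $N\le n\le e^D$, so Lemma 3.1 applies. Since $D\le C(R+\log n)\le Ck\log n$, the term $D^2$ is at most $Cm_0$, and (5) follows.

Bernoulli's inequality gives $t\,b^{1/t}\le t+b$ for $b\ge0$. Hence
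$$t\,a^{1/t}\le2tN^{1/t}+C_1D(t+\log D)\le C\big((ks)^{1/t}+D\big)\log n .$$
For $C_2$ large enough we therefore have
$$m_0\ge k\,t\,s\,(a/s)^{1/t}\qquad\text{and}\qquad m_0\ge8Lks. \tag{8}$$

*The good event.* Put $W=\Phi_1X_0$ and $H=\Psi_1X_0$. We require the following.

- (a) $\Phi_1$ preserves the norm of every column of $X_0$ within a factor 2.
- (b) $\Psi_1$ preserves norms on $\operatorname{span}\{u^r\}$ within a factor 2.
- (c) The conclusion of Lemma 4.1 holds for $\mathcal F_1$, the norm $\|\cdot\|_{2,1}$ and $w=2\sqrt L$.
- (d) For every set $S$ of $N$ columns, the conclusion of Proposition 3.2 holds for $\mathcal G_1$ restricted to matrices supported on $S$, and $\|\mathcal G_1(H_{S^c})\|_2\le2\|H_{S^c}\|_F$.

By (G1), events (a) and (b) fail with probabilities at most $2n^{-3}$ and $2n^{-4}$. The width in (c) is the expected largest norm of at most $n$ standard Gaussian vectors in $\mathbb R^L$. It is at most $\sqrt L+\sqrt{2\log n}\le2\sqrt L$, so by (8), event (c) fails with probability at most $n^{-8}$. For (d), condition on $\Psi_1$ and use Proposition 3.2, (G2) and a union bound. The failure probability is at most $2n^Ne^{-m_0/128}\le2n^{-7}$.

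We require the same four events for $X_0^T$ and the maps with index 2. Finally, each block of (4) composes two independent Gaussian maps with at least $L$ rows. By (G2), $\|\mathcal A(E)\|_2\le4\|E\|_F$ except with probability $10e^{-L/2}$.

These failure probabilities sum to less than $1/n$, and none of the events involves $\eta$. Assume from now on that all of them hold, and set
$$\nu=\sqrt5\,\big(\|\eta\|_2+4\|E\|_F\big),\qquad\delta=\|\sigma\|_1/\sqrt k .$$
Each block of $\sqrt5\,y$ is within $\nu$ of the corresponding block of $\sqrt5\,\mathcal A(X_0)$.

*Step 1.* By (a),
$$\|W\|_{2,1}\le2\|X_0\|_{2,1}\le2\sqrt s\,\|\sigma\|_1=2\delta\sqrt{ks}.$$
Event (c) and (8) then give $\|\hat W-W\|_F\le4\nu+64\delta$.

Let $S_*$ index the $N$ largest columns of $W$. Every other column has norm at most $\|W\|_{2,1}/N$. If $N=ks$, it follows that $\|W_{S_*^c}\|_F\le\|W\|_{2,1}/\sqrt N\le2\delta$. If $N=n_2$, then $W_{S_*^c}=0$. The choice of $S$ ensures $\|\hat W_{S^c}\|_F\le\|\hat W_{S_*^c}\|_F$, so
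$$\|W_{S^c}\|_F\le\|W_{S_*^c}\|_F+2\|\hat W-W\|_F\le C(\nu+\delta).$$
By (a) and (b),
$$\|H_{S^c}\|_F\le2\|(X_0)_{S^c}\|_F\le4\|W_{S^c}\|_F\le C(\nu+\delta). \tag{9}$$

*Steps 2 and 3.* The set $S$ depends on $\eta$, but (d) covers every $S$. We have
$$H_S=\sum_r(2\sigma_r)\big(\tfrac12\Psi_1u^r\big)(v^r_S)^T,\qquad\|\tfrac12\Psi_1u^r\|_2\le1,\qquad v_S^r\in K_{N,s},$$
and $\|h_1-\mathcal G_1(H_S)\|_2\le\nu+2\|H_{S^c}\|_F$. Thus (d) and (8) give
$$\|\hat H_1-H_S\|_F\le4\nu+8\|H_{S^c}\|_F+128\delta .$$
Combining this with (9), and arguing in the same way for $X_0^T$, we obtain
$$e_1:=\|\hat H_1-\Psi_1X_0\|_F\le C(\nu+\delta),\qquad e_2:=\|\hat H_2-\Psi_2X_0^T\|_F\le C(\nu+\delta). \tag{10}$$

*Step 4.* Let $M=\Psi_1X_0\Psi_2^T$, so that $\|\hat M-M\|_F\le\nu$. Let the columns of $V$ be an orthonormal basis of $\operatorname{span}\{v^r\}$. By (b) for index 2, the singular values of $\Psi_2V$ are at least $1/2$. Hence
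$$B_*=(V^T\Psi_2^T)^+V^T$$
satisfies $\|B_*\|\le2$ and $V^T\Psi_2^TB_*=V^T$. Since $X_0=X_0VV^T$, it follows that $MB_*=\Psi_1X_0$.

For every $B$ with $\|B\|\le2$, the quantities $\|\hat MB-\hat H_1\|_F$ and $\|MB-\Psi_1X_0\|_F$ differ by at most $2\nu+e_1$. Comparing $\hat B$ with $B_*$ therefore gives
$$\big\|\Psi_1(X_0\Psi_2^T\hat B-X_0)\big\|_F=\|M\hat B-\Psi_1X_0\|_F\le4\nu+2e_1 .$$
The columns of $X_0\Psi_2^T\hat B-X_0$ lie in $\operatorname{span}\{u^r\}$. By (b), its Frobenius norm is at most $8\nu+4e_1$. Consequently
$$\|\hat X-X_0\|_F\le\|(\hat H_2^T-X_0\Psi_2^T)\hat B\|_F+8\nu+4e_1\le2e_2+8\nu+4e_1 .$$
Together with (10) and $X=X_0+E$, this proves (6).

*Running time.* If $R\le L$, then $\binom{D+t}{t}\le2^{2D}\le2^{34L}$. If $R>L$, then $\binom{D+t}{t}\le(18R)^t\le18^tRn$. Since $t\le1+\log_2n$, both bounds are $n^{O(1)}$ with an absolute exponent. All programs in the decoder therefore have size polynomial in $n$ and $k$.

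In a Gaussian-orthonormal basis, the trace of a Gram matrix equals the mean of its polynomial. So the objective of Step 2 bounds all the Gram matrices. That program is also strictly feasible. To see this, take $Z=0$, $F=\sum_{|\alpha|=t}x^{2\alpha}$ and $\beta_j=1$. By Hurwitz's form of the arithmetic–geometric mean inequality, $1+\sum_ix_i^{2t}-x^{2\alpha}$ is a sum of squares whenever $|\alpha|\le t$. Averaging over $\alpha$ gives a monomial Gram matrix of $F+1$ that is at least $\binom{D+t}{t}^{-1}I$.

The ellipsoid method thus applies to Step 2, as it does to the standard programs in Steps 1 and 4. Solving each program to objective tolerance $\tau$ adds only $C\tau$ to the estimates above. ∎

### 4.5 Proof of Corollary 3.4

Let $C\ge1$ be the constant in (6), and take $k=\lceil C^2R/\varepsilon^2\rceil$ and $E=0$. Since $\|\sigma\|_1\le\sqrt R\,\Gamma$, the error bound follows. The condition $R^{t-1}\le s$ gives $Rs^{-1/t}\le R^{1/t}\le k^{1/t}$, so (5) yields $m\le Ck^{1+1/t}s\log^2n$. For $2\le R\le s$, the choice $t=1+\lfloor\log s/\log R\rfloor$ is admissible and satisfies $1/t\le\log R/\log s$. ∎

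### 4.6 Proof of Proposition 3.5

By symmetry, let $i=2$. Put $N=\min\{n_2,\lfloor s_2/(16\varepsilon^2)\rfloor\}$, so that $N\ge s_2$. Let $\mathcal V$ be the space of matrices supported on the first $R$ rows and first $N$ columns.

Suppose $X\in\mathcal V$ and $\|X\|_F=4\varepsilon\Gamma$. Write its $r$-th row as $x_r=\sigma_rv^r$ with $\sigma_r=\sqrt{N/s_2}\,\|x_r\|_2$, and let $u^r$ be the $r$-th coordinate vector. Then $v^r\in K_{n_2,s_2}$ and $\|\sigma\|_2\le\Gamma$. Hence this whole sphere lies in $K^{R,\Gamma}_{s_1,s_2}$.

Draw $X$ uniformly from the sphere, independently of $\mathcal A$. Let $P$ project $\mathcal V$ onto the orthogonal complement of $\ker\mathcal A\cap\mathcal V$, and put $X'=2PX-X$. Given $\mathcal A$, the matrix $X'$ is also uniform on the sphere, and it has the same measurements as $X$. With probability at least $1/3$, the decoder's output is therefore within $\varepsilon\Gamma$ of both. In that case $\|X-PX\|_F\le\varepsilon\Gamma=\|X\|_F/4$. Thus
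$$\frac m{RN}\ge\mathbb E\,\frac{\|PX\|_F^2}{\|X\|_F^2}\ge\frac13\cdot\frac{15}{16}>\frac14 .\qquad∎$$
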